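# Which Metrics Are Reasonable for the Metropolis Algorithm?

Claude

*Autonomous unpublished manuscript*

The Metropolis algorithm based on random transpositions is a standard way to draw a permutation with probability proportional to $\theta^{d(\sigma,\mathrm{id})}$. We ask how slow it can be when $d$ is an arbitrary bi-invariant metric. There is a critical value $\theta_c\approx0.2746$: order $n\log n$ steps suffice for all such metrics if and only if $\theta>\theta_c$. For smaller $\theta$ the running time remains polynomial, and we find its worst exponent, which is the Chernoff information between two Poisson laws. The main tool is a weighted Poincaré inequality for perturbed Poisson measures.

## 1. INTRODUCTION

Let $d$ be a metric on the symmetric group $S_n$ and let $0<\theta<1$. The Mallows model centered at the identity is

$$\pi(\sigma)\propto\theta^{d(\sigma,\mathrm{id})}.\tag{1.1}$$

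To sample from a positive probability $\pi$ on $S_n$, draw two labels independently and uniformly, propose to exchange them, and accept by the Metropolis rule. This gives the reversible chain

$$M(\sigma,\tau\sigma)=\frac{2}{n^2}\min\Big\{1,\frac{\pi(\tau\sigma)}{\pi(\sigma)}\Big\},\qquad \tau\text{ a transposition},\tag{1.2}$$

which holds with the remaining probability. Its running time in total variation is

$$T(\pi)=\min\{t:\max_\sigma\|M^t_\sigma-\pi\|\le 1/4\}.$$

For the Cayley distance, Diaconis and Hanlon [8] showed that the chain started at the identity converges in order $n\log n$ steps. Diaconis and Saloff-Coste [9, Section 2.1] conjectured the same order for "any reasonable metric," leaving the term undefined.

The Cayley distance is *bi-invariant*: $d(g\sigma h,g\sigma'h)=d(\sigma,\sigma')$ for all $g,h$. Is this symmetry alone enough to make a metric reasonable? The answer depends on the temperature.

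A bi-invariant metric gives all transpositions the same length. We normalize this length to be 1, which only rescales $\log\theta$. Let $T_n(\theta)$ be the supremum of $T(\pi)$ over the models (1.1) built from normalized bi-invariant metrics. Put

$$b=\log\frac1\theta,\qquad a=\frac{\sinh b}{b},\qquad \kappa(\theta)=\cosh b-a+a\log a.\tag{1.3}$$

As $\theta$ decreases from 1 to 0, $\kappa(\theta)$ increases strictly from 0 to $\infty$. Let $\theta_c\approx0.2746$ solve $\kappa(\theta_c)=1$.

THEOREM 1.1. *Fix $0<\theta<1$. There are $c,C>0$, depending only on $\theta$, such that the following hold for large $n$.*

(a) *If $\theta>\theta_c$, every normalized bi-invariant metric satisfies*
$$cn\log n\le T(\pi)\le Cn\log n.$$

(b) *If $\theta=\theta_c$, then $cn(\log n)^{3/2}\le T_n(\theta)\le n^{1+o(1)}$.*

(c) *If $\theta<\theta_c$, then $cn^{\kappa(\theta)}(\log n)^{1/2}\le T_n(\theta)\le n^{\kappa(\theta)+o(1)}$.*

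*Remark.* The worst exponent is about $1.70$ at $\theta=1/5$ and about $4.55$ at $\theta=1/10$. It is attained by a metric that differs from the Cayley distance, whose diameter is $n-1$, by only $O(\log n)$. With invariance on just one side, the running time can be exponential at every $\theta<1$ (Proposition 3.1).

Section 2 states a more general theorem, derives Theorem 1.1 from it, and discusses earlier work. Section 3 proves the lower bounds.

Section 4 contains the weighted Poincaré inequality, which is where the exponent $\kappa$ enters the upper bound. Section 5 turns it into an eigenvalue bound on $S_n$.

Section 6 passes from eigenvalues to total variation at the cost of a factor $\log n$, where the usual argument would cost $n\log n$. The last section records what remains open.

## 2. CLASS FUNCTIONS AND EXAMPLES

### 2.1. A General Bound

Multiplication by a transposition either splits one cycle into two or merges two cycles into one. Write $K(\sigma)$ for the number of cycles of $\sigma$.

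DEFINITION 2.1. Let $1/L\le u\le v\le L$. A positive probability $\pi$ on $S_n$ is *$(u,v,L)$-regular* if it is constant on conjugacy classes and, whenever $\sigma'$ comes from $\sigma$ by a split,

$$\frac1L\le\frac{\pi(\sigma')}{\pi(\sigma)}\le L,\qquad\text{with}\quad u\le\frac{\pi(\sigma')}{\pi(\sigma)}\le v\quad\text{if both new cycles are longer than }L.$$

Let $a=(v-u)/\log(v/u)$ be the logarithmic mean of $u$ and $v$, with $a=u$ if $u=v$. Put $\varphi(s)=e^s-1-s$. The choice of $a$ makes the two expressions

$$\kappa=\kappa(u,v)=a\,\varphi\Big(\log\frac ua\Big)=a\,\varphi\Big(\log\frac va\Big)\tag{2.1}$$

equal. This number is the Chernoff information [6] between the Poisson laws with means $u$ and $v$. For $(u,v)=(\theta,1/\theta)$ it agrees with (1.3).

Let $\beta_1$ be the second largest eigenvalue of $M$, and $\beta_*$ the largest modulus of an eigenvalue other than 1. Below, $n$ is large, and $c,C$ are positive constants depending only on fixed parameters such as $u,v,L,\gamma$. The symbol $\asymp$ means equality up to such constants.

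THEOREM 2.2. *Let $\gamma>\kappa(u,v)$. Every $(u,v,L)$-regular $\pi$ satisfies*

$$\frac n4\le\frac1{1-\beta_*}\le Cn^{\max(1,\gamma)},\qquad \tfrac12n\log n-Cn\le T(\pi)\le Cn^{\max(1,\gamma)}\log n.$$

The exponent cannot be improved. For $u<v$, define the regular distribution

$$\pi^*(\sigma)\propto\max\{u^{K(\sigma)-m},\,v^{K(\sigma)-m}\},\qquad m=\lfloor a\log n\rfloor.\tag{2.2}$$

THEOREM 2.3. *For $\pi^*$, both $(1-\beta_1)^{-1}$ and $T(\pi^*)$ are at least $cn^{\kappa}(\log n)^{1/2}$. If $\kappa=1$, both are at least $cn(\log n)^{3/2}$.*

*Remarks.* 1. The uniform distribution was treated by Diaconis and Shahshahani [10]. For the Cayley distance, Jiang [11] sharpened [8] to a cutoff at $n\log n/(2\theta)$ from the identity. These proofs diagonalize the chain using characters or Jack polynomials, which are not available for a general class function.

2. The closest earlier question we know is Jiang's [11, Remark 1(5)]. He suggests letting the parameter of his chain depend on the cycle type within fixed bounds, and conjectures a lower bound of $\frac12n\log n$. In our setting that lower bound is easy. We know of no earlier polynomial upper bound covering all bi-invariant metrics at any fixed $\theta<1$.

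3. Other samplers have been analyzed at high temperature. Zhong [17] treats hit and run for the footrule and Spearman's rho, with $\theta\to1$ as $n$ grows. Bou-Rabee and Wang [5] obtain order $n^2\log n$ for an idealized no-U-turn sampler with Lipschitz energy, under a contraction condition.

4. Perturbations with Lipschitz logarithm are classical for diffusions; see Aida and Shigekawa [1]. For interacting Poisson systems, spectral gaps are known under weak interaction conditions; see Boudou et al. [4]. Section 4 assumes no weakness of the interaction and allows multimodal measures.

### 2.2. Metrics

*Proof of Theorem 1.1.* A bi-invariant metric makes (1.1) a class function, and $|d(\tau\sigma,\mathrm{id})-d(\sigma,\mathrm{id})|\le1$. So $\pi$ is $(\theta,1/\theta,1/\theta)$-regular. Theorem 2.2 gives (a) and the other upper bounds.

For the lower bounds in (b) and (c), we realize (2.2) by a metric. Let $d_C$ be the Cayley distance, so that $d_C(\sigma,\mathrm{id})=n-K(\sigma)$. Put

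$$R=n-m,\qquad \psi(r)=\min(r,2R-r),\qquad d=\psi\circ d_C.$$

Let $r,s,t$ be the Cayley lengths of the sides of a triangle. If $s\le R$, then
$$\psi(r)\le\psi(t)+|r-t|\le\psi(t)+\psi(s),$$
and likewise if $t\le R$. Otherwise $\psi(s)+\psi(t)\ge2(n-2m)\ge R\ge\psi(r)$, provided $n\ge3m$.

Thus $d$ is a normalized bi-invariant metric. Since $d(\sigma,\mathrm{id})=R-|K(\sigma)-m|$, its Mallows model is (2.2) with $(u,v)=(\theta,1/\theta)$. Apply Theorem 2.3. ∎

*Remarks.* 1. For the Hamming distance one can take $u=v=1$. The running time is therefore of order $n\log n$ at every fixed $\theta$. The same holds when each $k$-cycle carries a fixed weight $w_k>0$ and $w_k$ has a finite positive limit.

2. Call a normalized bi-invariant metric *monotone* if splitting a cycle never increases the distance to the identity. Then $\pi$ never decreases along a shortest path of transpositions to the identity. On a path graph, a unimodal target obeys the same order of eigenvalue bound as the base chain [9, Proposition 6.3]. Here monotonicity only moves the threshold. Indeed, such a $\pi$ is $(1,1/\theta,1/\theta)$-regular, and the truncated metric $\min(d_C,n-m)$ realizes (2.2) for $(u,v)=(1,1/\theta)$. So Theorem 1.1 holds for monotone metrics with exponent $\kappa(1,1/\theta)$ and critical value about $0.1736$.

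## 3. LOWER BOUNDS

We use the Dirichlet form and the variational formula

$$\mathscr E(f|f)=\tfrac12\sum_{\sigma,\sigma'}\pi(\sigma)M(\sigma,\sigma')(f(\sigma)-f(\sigma'))^2,\qquad 1-\beta_1=\min_f\frac{\mathscr E(f|f)}{\operatorname{var}(f)}.$$

We also use $T(\pi)\ge((1-\beta_*)^{-1}-1)\log2$; see [12, Chapter 12].

### 3.1. Any Class Function

*Proof of the lower bounds in Theorem 2.2.* By symmetry, $\pi\{\sigma(i)=j\}\le1/(n-1)$ for $i\ne j$. The chain leaves the set $\{\sigma(1)=2\}$ with probability at most $2/n$ per step. The indicator of this set gives $1-\beta_1\le4/n$.

Now start at an $n$-cycle $\sigma_0$ and count the $i$ with $\sigma(i)=\sigma_0(i)$. Under $\pi$ this count has mean at most 2, so it is 20 or more with probability at most $1/10$.

After $t$ steps the count is at least the number $U$ of labels never drawn. Here $\mathbb EU=n(1-1/n)^{2t}$ and $\operatorname{var}U\le\mathbb EU$. If $t\le\frac12n\log n-Cn$ with $C$ large, then $\mathbb EU\ge40$. Chebyshev's inequality gives $\mathbb P(U\ge20)\ge9/10$. ∎

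### 3.2. Two Peaks

The Ewens distribution with parameter $s>0$ is

$$P_s(\sigma)=\frac{s^{K(\sigma)}}{s(s+1)\cdots(s+n-1)}.$$

Two standard facts are needed; see Arratia, Barbour, and Tavaré [2].

(i) Under $P_s$, $K$ is a sum of independent Bernoulli variables with means $s/(s+i)$, $0\le i<n$. Hence its mean and variance are asymptotic to $s\log n$, and its largest atom is $O((\log n)^{-1/2})$.

(ii) For $r\le n/2$, the joint law of the numbers of cycles of lengths $1,\dots,r$ is within $C_sr/n$, in total variation, of the law of independent Poisson variables with means $s/1,\dots,s/r$.

*Proof of Theorem 2.3.* Since $s(s+1)\cdots(s+n-1)\asymp(n-1)!\,n^s$,

$$s^{K(\sigma)-m}\asymp(n-1)!\,n^{s-a\log s}P_s(\sigma).$$

By (2.1), $s-a\log s=\kappa+a-a\log a$ for both $s=u$ and $s=v$. Therefore

$$\pi^*\asymp P_u+P_v\ \text{ everywhere},\qquad \pi^*\asymp n^{-\kappa}P_a\ \text{ on }\{K=m\}.\tag{3.1}$$

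Let $f$ be the indicator of $\{K>m\}$. As $u<a<v$, fact (i) and (3.1) give $\operatorname{var}(f)\ge c$ and

$$\mathscr E(f|f)\le\pi^*(K=m)\le Cn^{-\kappa}(\log n)^{-1/2}.$$

This proves the first claim.

For $\kappa=1$ we add up such indicators over many scales. Let $J=\lfloor\frac13\log_2n\rfloor$. For $1\le j\le J$, let $N_j$ count the cycles of length at most $2^j$, and put

$$m_j=\lfloor aj\log2\rfloor,\qquad B_j=\{|N_j-m_j|\le2\},\qquad f=\sum_{j=1}^J1\{N_j>m_j\}.$$

By (ii), the law of $N_j$ under $P_s$ is within $C4^{-j}$ of a Poisson law with mean $sj\log2+O(1)$. So $f/J$ tends in probability to 0 under $P_u$ and to 1 under $P_v$. Hence $\operatorname{var}(f)\ge cJ^2$ under $\pi^*$. Stirling's formula, (2.1), and (3.1) also give

$$\pi^*(B_j)\le C2^{-j}j^{-1/2}.$$

By reversibility, $\mathscr E(f|f)$ may be summed over splits only, omitting the factor $\frac12$. Consider a split $\sigma\to\sigma'$ whose shorter piece has length $k$. It leaves $N_j$ unchanged if $k>2^j$, and otherwise changes it by at most 2. Thus

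$$(f(\sigma')-f(\sigma))^2\le2\sum_{i\le j}1\{k\le2^i\}\,1_{B_j}(\sigma).$$

At most $n2^i$ transpositions produce a split with $k\le2^i$. Consequently

$$\mathscr E(f|f)\le\frac8n\sum_{j=1}^J2^j\pi^*(B_j)\le\frac{C\sqrt J}{n},$$

and $(1-\beta_1)^{-1}\ge cnJ^{3/2}$. ∎

### 3.3. One-Sided Invariance

PROPOSITION 3.1. *For $n=4q$ there is a left-invariant metric, giving every transposition length 1, such that (1.1) has $T(\pi)\ge e^{c(\theta)n}$ for each fixed $\theta<1$ and large $n$.*

*Proof.* On sets of size $2q$, complementation is an isometry of the metric $|A\setminus B|$. So $\min(|A\setminus B|,|A\setminus B^c|)$ is a pseudometric. With $S=\{1,\dots,2q\}$, define a metric by

$$d(\sigma,\sigma')=\max\big\{1,\min(|\sigma S\setminus\sigma'S|,\,|\sigma S\setminus\sigma'S^c|)\big\},\qquad\sigma\ne\sigma'.$$

Let $N(\sigma)=|\sigma S\setminus S|$. Up to a factor between $\theta$ and $1/\theta$, $\pi(N=q+i)$ equals the symmetric probability distribution proportional to $\theta^{-|i|}\binom{2q}{q+i}^2$.

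For $|i|\le q/2$ we have $\binom{2q}{q+i}\ge e^{-Ci^2/q}\binom{2q}{q}$. Comparing $i=0$ with $i=\lfloor\varepsilon q\rfloor$ for small $\varepsilon$ gives $\pi(N=q)\le e^{-cn}$. One step changes $N$ by at most 1, so the test function $1\{N>q\}$ finishes the proof. ∎

## 4. A WEIGHTED POINCARÉ INEQUALITY

Think of $x\in\mathbb N^n$, with $\mathbb N=\{0,1,\dots\}$, as a collection with $x_k$ parts of size $k$. Let $e_k$ be the $k$th unit vector, and write

$$|x|=\sum_kkx_k,\qquad \#x=\sum_kx_k,\qquad p(x)=\prod_k\frac1{k^{x_k}x_k!},\qquad\nabla_kF(x)=F(x+e_k)-F(x).$$

Let $[u_k,v_k]$ be $[u,v]$ for $k>L$ and $[1/L,L]$ for $k\le L$. In this section $W$ is any positive function on $\mathbb N^n$ with

$$u_k\le W(x+e_k)/W(x)\le v_k,\tag{4.1}$$

and $\nu=Wp$. This is a finite measure. Fix $0<\delta<1$ and set

$$D_0=\{|x|\le(1-\delta)n\},\qquad D=\{|x|\le(1-\delta/2)n\}.$$

For $F:D\to\mathbb R$, let

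$$\mathscr E_k(F)=\sum_{x:\,x+e_k\in D}\nu(x)(\nabla_kF(x))^2.$$

PROPOSITION 4.1. *Let $\gamma>\kappa(u,v)$. For each $F:D\to\mathbb R$ there is a number $\bar F$ such that*

$$\sum_{x\in D_0}\nu(x)(F(x)-\bar F)^2\le C\sum_{k=1}^nk^{\gamma-1}\mathscr E_k(F),$$

*where $C$ depends only on $u,v,L,\delta,\gamma$.*

The proof uses random paths, as in Sinclair [15], and a weighted Cauchy–Schwarz inequality, an idea that [9] credits to Sokal. The paths do not lead to a sample from $\nu$. They lead to a Poisson configuration with intensities $a/k$, and they replace the small parts first. Three lemmas prepare the argument.

### 4.1. One Scale

For $I\subset\{1,\dots,n\}$, let $x^I$ be $x$ with the coordinates in $I$ set to zero.

LEMMA 4.2. *If $\sum_{k\in I}1/k\le h$, then*

$$\sum_{x\in D}\nu(x)(F(x)-F(x^I))^2\le Le^{Lh}\sum_{k\in I}\frac{\mathscr E_k(F)}k.$$

*Proof.* Fix $y$ vanishing on $I$. For $k_1,\dots,k_s\in I$, put $y_i=y+e_{k_1}+\dots+e_{k_i}$. For any function $g$,

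$$\sum_{x:\ x^I=y,\ \#x=\#y+s}p(x)g(x)=\frac{p(y)}{s!}\sum_{k_1,\dots,k_s\in I}\frac{g(y_s)}{k_1\cdots k_s}.\tag{4.2}$$

If $y_s\in D$, then every $y_i\in D$, and

$$W(y_s)(F(y_s)-F(y))^2\le s\sum_{i=1}^sL^{s-i+1}W(y_{i-1})(\nabla_{k_i}F(y_{i-1}))^2.$$

Insert this in (4.2). In the $i$th term keep only the constraint $y_i\in D$. Summing over $k_{i+1},\dots,k_s$ then costs at most $h^{s-i}$. Sum over $k_1,\dots,k_{i-1}$ by using (4.2) backwards.

If $z$ has $i-1$ parts with sizes in $I$, the total coefficient of $\nu(z)(\nabla_kF(z))^2/k$ is at most

$$\sum_{s\ge i}\frac{(i-1)!}{(s-1)!}L^{s-i+1}h^{s-i}\le L\sum_{s\ge i}\frac{(Lh)^{s-i}}{(s-i)!}=Le^{Lh}.\qquad∎$$

### 4.2. Comparison with a Poisson Measure

The next bound is a known form of Poisson concentration; compare Wu [16]. We include the proof because the exact constant matters.

LEMMA 4.3. *Let $Z_1,\dots,Z_r$ be independent Poisson variables with means $\lambda_k$. If $G:\mathbb N^r\to\mathbb R$ satisfies $\varphi(\nabla_kG)\le b_k$ everywhere, then*

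$$\log\mathbb Ee^{G(Z)}\le\mathbb EG(Z)+\sum_k\lambda_kb_k.$$

*Proof.* Let $H_t$ be the Poisson semigroup with generator $\sum\lambda_k\nabla_k$. Put $G_t=H_{1-t}G$ and $g(t)=H_t(e^{G_t})(0)$. The increments of $G$ are bounded, so we may differentiate:

$$g'(t)=H_t\Big(e^{G_t}\sum_k\lambda_k\varphi(\nabla_kG_t)\Big)(0).$$

Since $\nabla_kG_t=H_{1-t}\nabla_kG$ and $\varphi$ is convex, $g'\le g\sum\lambda_kb_k$. Finally, $g(0)=e^{\mathbb EG(Z)}$ and $g(1)=\mathbb Ee^{G(Z)}$. ∎

For $2^j\le n$, write $x=(z,y)$, where $z$ holds the coordinates $k<2^j$ and $y$ the rest. Let $\nu_j(y)=\sum_z\nu(z,y)$. Let $Q_j$ be the law of independent Poisson variables with means $a/k$, $k<2^j$.

Put $\varepsilon=(\gamma-\kappa)/2$. Given $A\ge1$, call $(z,y)$ *$j$-good* if

$$Q_j(z)\,\nu_j(y)\le A\,2^{(\kappa+\varepsilon)j}\,\nu(z,y).\tag{4.3}$$

Every configuration is 0-good.

LEMMA 4.4. *There is $A=A(u,v,L,\gamma)$ such that*

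$$\sum_{j\ge1}\ \sup_y\ Q_j\{z:(z,y)\text{ is not }j\text{-good}\}\le\frac18.$$

*Proof.* Fix $j,y$ and let $G(z)=\log W(z,y)-\#z\log a$. As a function of $z$, $\nu(z,y)$ is proportional to $e^{G(z)}Q_j(z)$. With expectations under $Q_j$,

$$\frac{Q_j(z)\nu_j(y)}{\nu(z,y)}=e^{-G(z)}\,\mathbb Ee^G.\tag{4.4}$$

Always $|\nabla_kG|\le2\log L$. For $k>L$, $\nabla_kG$ lies between $\log(u/a)$ and $\log(v/a)$, so (2.1) and convexity give $a\varphi(\nabla_kG)\le\kappa$. By Lemma 4.3,

$$\log\mathbb Ee^G\le\mathbb EG+\kappa j\log2+C_1.$$

Hence, by (4.4), failure of (4.3) implies

$$\mathbb EG-G(z)>\varepsilon j\log2+\log A-C_1.$$

For $0<s\le1$, Lemma 4.3 applied to $-sG$ gives $\mathbb Ee^{s(\mathbb EG-G)}\le e^{C_2s^2j}$. Fix $s$ with $C_2s\le\frac12\varepsilon\log2$. By Markov's inequality, the probability of failure is at most $(e^{C_1}/A)^s\,2^{-s\varepsilon j/2}$. Sum over $j$ and take $A$ large. ∎

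### 4.3. The Paths

*Proof of Proposition 4.1.* Put $\eta=\delta/(16(1+a))$, and let $J$ be the largest integer with $2^J\le\eta n$. Divide the sizes into blocks

$$I_j=\{2^{j-1}\le k<2^j\}\quad(1\le j\le J),\qquad I_{J+1}=\{2^J\le k\le n\}.$$

On each block $\sum1/k\le1+\log(2/\eta)$. For $x\in D$, write $\Delta_j(x)=F(x)-F(x^{I_j})$, and put $\Delta_0=0$.

Let $Z\in\mathbb N^n$ have law $Q_J$ on the coordinates $k<2^J$ and vanish elsewhere. Then $\mathbb E|Z|\le\delta n/16$, so $\mathbb P(|Z|>\delta n/2)\le1/8$. Extend $F$ by zero outside $D$, and let $\bar F$ be a median of $F(Z)$.

For $0\le j\le J$, let $x^{(j)}$ agree with $Z$ for $k<2^j$ and with $x$ for $k\ge2^j$. Thus $x^{(0)}=x$. For $x\in D_0$, consider the event

$$\Omega_x=\{|Z|\le\delta n/2,\text{ and }x^{(j)}\text{ is }j\text{-good for all }j\le J\}.$$

Lemma 4.4 gives $\mathbb P(\Omega_x)\ge3/4$. On $\Omega_x$, all the $x^{(j)}$ lie in $D$. Since $x^{(j-1)}$ and $x^{(j)}$ agree outside $I_j$, and clearing $I_{J+1}$ in $x^{(J)}$ gives $Z$,

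$$F(x)-F(Z)=\sum_{j=0}^J\big(\Delta_{j+1}-\Delta_j\big)(x^{(j)}).$$

With probability at least $1/2$, $\bar F$ lies between $F(x)$ and $F(Z)$. This happens together with $\Omega_x$ with probability at least $1/4$. The Cauchy–Schwarz inequality with weights $(j+1)^2$ now gives

$$\begin{aligned}(F(x)-\bar F)^2&\le4\,\mathbb E\big[1_{\Omega_x}(F(x)-F(Z))^2\big]\\&\le C\sum_{j=0}^J(j+1)^2\,\mathbb E\Big[1\{x^{(j)}\in D\text{ and is }j\text{-good}\}\,(\Delta_j^2+\Delta_{j+1}^2)(x^{(j)})\Big].\end{aligned}$$

Multiply by $\nu(x)$ and sum over $x\in D_0$. The mass arriving at $(z,y)$ at stage $j$ is

$$\sum_{x\in D_0}\nu(x)\,\mathbb P\big(x^{(j)}=(z,y)\big)\le Q_j(z)\nu_j(y).$$

At a $j$-good point this is bounded by (4.3). Since $(j+1)^22^{(\kappa+\varepsilon)j}\le C2^{\gamma j}$, we get

$$\sum_{D_0}\nu\,(F-\bar F)^2\le C\sum_{j=1}^{J+1}2^{\gamma j}\sum_D\nu\,\Delta_j^2\le C\sum_{j=1}^{J+1}2^{\gamma j}\sum_{k\in I_j}\frac{\mathscr E_k(F)}k,$$

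using Lemma 4.2 in the last step. Finally, $2^j\le2k$ for $k\in I_j$. ∎

## 5. EIGENVALUE BOUNDS

From here on $\pi$ is $(u,v,L)$-regular. Each proposal is accepted with probability at least $1/L$. So, with inner products in $\ell^2(\pi)$,

$$\langle(I\pm M)f|f\rangle\ge\frac1{Ln^2}\sum_{\sigma,\tau}\pi(\sigma)(f(\sigma)\pm f(\tau\sigma))^2.\tag{5.1}$$

The chain commutes with conjugation. We treat the class functions first and then their orthogonal complement.

### 5.1. Class Functions

Take $\delta=1/(4L)$. Let $\Gamma$ be the set of permutations having a cycle of length at least $\delta n$. The first lemma reduces the problem to $\Gamma$, by the Lyapunov function argument of Bakry et al. [3].

LEMMA 5.1. *For every function $f$ on $S_n$,*

$$\sum_{\Gamma^c}\pi f^2\le4Ln\,\mathscr E(f|f)+4L\sum_\Gamma\pi f^2.$$

*Proof.* For $V>0$,

$$(f(\sigma)-f(\sigma'))^2\ge\Big(\frac{f(\sigma)^2}{V(\sigma)}-\frac{f(\sigma')^2}{V(\sigma')}\Big)(V(\sigma)-V(\sigma')).$$

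Summing gives $\mathscr E(f|f)\ge\sum\pi f^2(V-MV)/V$. Take $V=n+K$, which lies between $n$ and $2n$. Then $(V-MV)/V\ge-1/n$ everywhere.

Outside $\Gamma$, two random labels share a cycle with probability at most $\delta$. There

$$MK-K\le\delta-\frac{1-\delta}L\le-\frac1{2L},$$

so $(V-MV)/V\ge1/(4Ln)$. ∎

PROPOSITION 5.2. *For $\gamma>\kappa$, every class function $f$ satisfies*
$$\operatorname{var}(f)\le Cn^{\max(1,\gamma)}\mathscr E(f|f).$$

*Proof.* Identify cycle types with vectors $x$ having $|x|=n$. The class of type $x$ has $n!\,p(x)$ elements.

For $x\in D$, put $\ell=n-|x|\ge\delta n/2$, and complete $x$ to the cycle type $\hat x=x+e_\ell$. Each type in $\Gamma$ is $\hat x$ for some $x\in D_0$. Each type is $\hat x$ for at most $2/\delta$ points $x\in D$. Choose $\sigma$ of type $\hat x$ and define

$$F(x)=f(\sigma),\qquad W(x)=(n-1)!\,\pi(\sigma).$$

Passing from $x$ to $x+e_k$ within $D$ splits the added cycle into lengths $k$ and $\ell-k\ge\delta n/2>L$. So (4.1) holds within $D$. Extend $W$ to $\mathbb N^n$ in the manner of McShane [13]:

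$$W(x)=\min_{y\in D}\ W(y)\prod_k\max\{u_k^{x_k-y_k},v_k^{x_k-y_k}\}.$$

Each function under the minimum satisfies (4.1), hence so does the minimum. It agrees with the old $W$ on $D$, because one can pass from $y$ to $x$ within $D$ through their coordinatewise minimum. Section 4 now applies to $\nu=Wp$.

We have $p(\hat x)=p(x)/(\ell\hat x_\ell)$ and $\delta n/2\le\ell\hat x_\ell\le n$. Thus

$$\nu(x)\le\pi(\text{type }\hat x)\le\frac2\delta\nu(x).\tag{5.2}$$

If $x+e_k\in D$, at least $\ell/2\ge\delta n/4$ transpositions take a given permutation of type $\hat x$ to type $\widehat{x+e_k}$. An ordered pair of types arises from at most $4/\delta$ pairs $(x,k)$, since $x$ and the second type determine $\{k,\ell-k\}$. So (5.1) and (5.2) give

$$\sum_k\mathscr E_k(F)\le Cn\,\mathscr E(f|f).$$

By (5.2) and Proposition 4.1,

$$\sum_\Gamma\pi\,(f-\bar F)^2\le C\max_{1\le k\le n}k^{\gamma-1}\sum_k\mathscr E_k(F)\le Cn^{\max(1,\gamma)}\mathscr E(f|f).$$

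Apply Lemma 5.1 to $f-\bar F$. ∎

### 5.2. The Remaining Functions

Conjugation is an orthogonal action of $S_n$ on $\ell^2(\pi)$. For a partition $\rho$ of $n$, let $\chi_\rho$ be the irreducible character and $d_\rho$ its dimension. The orthogonal projection onto the $\rho$-isotypic subspace $V_\rho$ is

$$\Pi_\rho f(\sigma)=\frac{d_\rho}{n!}\sum_g\chi_\rho(g)f(g\sigma g^{-1}).\tag{5.3}$$

Each $V_\rho$ is invariant under $M$, and $V_{(n)}$ is the space of class functions. We use two standard estimates from the analysis of random transpositions ([10]; [7, Chapter 3D]):

$$\frac{\chi_\rho(\tau)}{d_\rho}\le\frac{\rho_1-1}{n-1},\qquad\sum_{\rho:\,\rho_1=n-r}d_\rho^2\le\binom nr^2r!\le\frac{n^{2r}}{r!}.\tag{5.4}$$

LEMMA 5.3. *The norm of $M$ on $V_\rho$ is at most $1-(n-\rho_1)/(4Ln)$.*

*Proof.* Define

$$Rf(\sigma)=\frac1nf(\sigma)+\frac2{n^2}\sum_\tau f(\tau\sigma\tau).$$

By Schur's lemma and (5.4), $R$ acts on $V_\rho$ as a scalar that is at most $\rho_1/n$. For $f\in V_\rho$, therefore,

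$$\frac{n-\rho_1}n\|f\|_2^2\le\langle(I-R)f|f\rangle=\frac1{n^2}\sum_{\sigma,\tau}\pi(\sigma)(f(\sigma)-f(\tau\sigma\tau))^2.$$

With either choice of sign,

$$(f(\sigma)-f(\tau\sigma\tau))^2\le2(f(\sigma)\pm f(\tau\sigma))^2+2(f(\tau\sigma\tau)\pm f(\tau\sigma))^2.$$

In the second term put $\sigma'=\tau\sigma\tau$. Then $\pi(\sigma')=\pi(\sigma)$ and $\tau\sigma=\sigma'\tau$. As $\tau$ varies, $\sigma'\tau$ runs once through the neighbors of $\sigma'$. So the two terms have the same sum, and (5.1) gives

$$\frac{n-\rho_1}n\|f\|_2^2\le4L\,\langle(I\pm M)f|f\rangle.$$

The two signs bound the two ends of the spectrum. ∎

The chain holds with probability at least $1/n$, so its eigenvalues are at least $-1+2/n$. With Proposition 5.2 and Lemma 5.3, this proves the eigenvalue bound in Theorem 2.2:

$$1-\beta_*\ge cn^{-\max(1,\gamma)}.\tag{5.5}$$

## 6. CONVERGENCE FROM ANY START

We show that after order $n\log n$ steps, most of the law of the chain has a density whose $\ell^2(\pi)$ norm is polynomial in $n$. This is the role played by Nash inequalities in [9]. A recent instance of the same plan, using entropy, is Najmias and Tetali [14]. Here we use factorial moments of cycle counts, followed by Lemma 5.3. Let $X_t$ be the chain from an arbitrary starting state.

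### 6.1. Moments of Cycle Counts

Let $\mathbf k=(k_1,\dots,k_r)$ be a list of positive integers with sum $s$. Let $\Phi_{\mathbf k}(\sigma)$ be $k_1\cdots k_r$ times the number of ordered $r$-tuples of distinct cycles of $\sigma$ with these lengths. Put $\Phi_\emptyset=1$. Since $\Phi_{\mathbf k}$ counts certain $r$-tuples of labels, $\Phi_{\mathbf k}\le n^r$.

LEMMA 6.1. *Let $B=12L$ and $\alpha=1/(48L^2)$. If $t\ge2Ln\log n$ and $s\le\alpha n$, then $\mathbb E\Phi_{\mathbf k}(X_t)\le B^r$.*

*Proof.* Write $\mathbf k^i$ and $\mathbf k^{ij}$ for the list with the indicated entries deleted. We claim that

$$\begin{aligned}M\Phi_{\mathbf k}\le{}&\Big(1-\frac s{Ln}\Big)\Phi_{\mathbf k}+\sum_i\frac{2k_i}n\Phi_{\mathbf k^i}\\&+\sum_i\frac{k_i}{n^2}\sum_{l=1}^{k_i-1}\Phi_{(\mathbf k^i,\,l,\,k_i-l)}+\sum_{i<j}\frac{2k_ik_j}{n^2}\Phi_{(\mathbf k^{ij},\,k_i+k_j)}.\end{aligned}\tag{6.1}$$

An existing tuple is destroyed by any accepted transposition that touches it. Such a transposition is proposed with probability $s(2n-s-1)/n^2\ge s/n$. This gives the first term.

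Each transposition is performed with probability at most $2/n^2$, and a new tuple arises in one of three ways.

1. Only its $i$th cycle is new, and comes from a split. That cycle is an arc of length $k_i$ in an old cycle. The arc determines the transposition, and there are at most $n$ arcs.

2. Only its $i$th cycle is new, and comes from merging cycles of lengths $l$ and $k_i-l$. There are $l(k_i-l)$ transpositions for each unordered pair of such cycles.

3. Its $i$th and $j$th cycles come from splitting one cycle of length $k_i+k_j$. There are $k_i+k_j$ choices for the arc in position $i$.

After multiplication by $k_1\cdots k_r$, these give the other three terms of (6.1).

Put $g_t=\max\{1,\,n(1-\frac1{2Ln})^t\}$. We show by induction on $t$ that

$$\mathbb E\Phi_{\mathbf k}(X_t)\le B^rg_t^s\qquad\text{for all lists with }s\le\alpha n.$$

At $t=0$ this follows from $r\le s$. No list in (6.1) has sum greater than $s$. So the induction hypothesis gives

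$$\mathbb E\Phi_{\mathbf k}(X_{t+1})\le B^rg_t^s\Big[1-\frac sn\Big(\frac1L-\frac2B-B\alpha-\frac1B\Big)\Big]=B^rg_t^s\Big(1-\frac s{2Ln}\Big).$$

This is at most $B^rg_{t+1}^s$ by Bernoulli's inequality. Finally, $g_t=1$ for $t\ge2Ln\log n$. ∎

LEMMA 6.2. *There is a set $\mathscr G$ of cycle types such that, for $t\ge2Ln\log n$, the type of $X_t$ is in $\mathscr G$ with probability at least $7/8$, and*

$$\mathbb P(X_t\text{ has type }x)\le n^C\,\pi(\text{type }x)\qquad\text{for all }x\in\mathscr G.$$

*Proof.* By Lemma 6.1, the expected number of $k$-cycles is at most $B/k$ for $k\le\alpha n$. Hence $\mathbb EK(X_t)\le B(1+\log n)+1/\alpha$. Put $\zeta=\alpha/(16B)$ and

$$\mathscr G=\Big\{x:\ \#x\le C_0\log n,\ \sum_{k\le\zeta n}kx_k\le\alpha n\Big\}.$$

For $C_0$ large, each condition fails with probability at most $1/16$, by Markov's inequality.

Fix $x\in\mathscr G$. Let $x'$ consist of its parts of size at most $\zeta n$, and let $\mathbf k$ list these parts. On the class of type $x$ we have $\Phi_{\mathbf k}=1/p(x')$. There are at most $1/\zeta$ other parts, and $k^{x_k}x_k!\le(kx_k)^{x_k}\le n^{x_k}$. Thus Lemma 6.1 gives

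$$\mathbb P(X_t\text{ has type }x)\le B^{\#x}p(x')\le B^{\#x}n^{1/\zeta}p(x).\tag{6.2}$$

Let $\sigma_0$ be an $n$-cycle. Any $\sigma$ becomes an $n$-cycle after $K(\sigma)-1$ merges, so

$$L^{1-K(\sigma)}\le\pi(\sigma)/\pi(\sigma_0)\le L^{K(\sigma)-1}.$$

Summing the upper bound gives

$$1\le\pi(\sigma_0)\prod_{i=1}^{n-1}(L+i)\le\pi(\sigma_0)\,n!\,n^L.$$

The lower bound then yields $\pi(\text{type }x)\ge L^{-\#x}n^{-L}p(x)$. Compare with (6.2) and use $\#x\le C_0\log n$. ∎

### 6.2. Completion of the Proof

*Proof of the upper bound on $T(\pi)$ in Theorem 2.2.* Let $t_1=\lceil2Ln\log n\rceil$ and $t_2=\lceil4Ln\log n\rceil$. Restrict the law of $X_{t_1}$ to permutations with type in $\mathscr G$, and let $h$ be its density with respect to $\pi$. Then $7/8\le\|h\|_1\le1$, and the average of $h$ over each conjugacy class is at most $n^C$.

By (5.3) and $|\chi_\rho|\le d_\rho$, we have $|\Pi_\rho h|\le n^Cd_\rho^2$. Hence

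$$\|\Pi_\rho h\|_2^2=\langle\Pi_\rho h|h\rangle\le n^Cd_\rho^2.$$

Lemma 5.3 and (5.4) now give

$$\|M^{t_2}h\|_2^2\le n^C\sum_{r\ge0}\frac{n^{2r}}{r!}e^{-rt_2/(2Ln)}\le e\,n^C.$$

By reversibility, $M^th$ is the density of the restricted law after $t$ further steps. The discarded mass contributes at most $1/8$ to the total variation distance. So, for every starting state $\sigma$,

$$\|M_\sigma^{t_1+t_2+t}-\pi\|\le\frac18+\frac12\,(e\,n^C)^{1/2}\beta_*^t.$$

By (5.5), this is at most $1/4$ once $t\ge C'n^{\max(1,\gamma)}\log n$. ∎

## 7. FINAL REMARKS

The critical value does not depend on the Metropolis rule. The proofs use only that the acceptance probabilities make the chain reversible, are invariant under conjugation, and are bounded below by a constant, which can be absorbed into $L$. In particular, Theorems 1.1, 2.2, and 2.3 hold for Barker's rule, discussed in [9, Section 7].

Parts (b) and (c) of Theorem 1.1 determine the power of $n$ but leave a factor $n^{o(1)}$. It comes mainly from the allowance for fluctuations in Lemma 4.4. We do not know whether the logarithmic factors in Theorem 2.3 are the worst possible.

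Above $\theta_c$, every bi-invariant metric has relaxation time of order $n$ and running time of order $n\log n$. The usual necessary condition for a cutoff therefore holds. We have not determined which of these chains have one.
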